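# How Many Frozen Models Does Post-hoc Deferral Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc methods for learning to defer train a base model once, and adjust only the deferral rule when the cost of the expert changes. With a base model of limited capacity, this can be worse than training both jointly at each cost. We determine the worst-case gap in population risk, over all costs in $[0,1]$, when $m$ base models may be frozen and deferral rules are unrestricted. With one expert, selecting a frozen model for each cost leaves a gap of $\Theta(m^{-2})$, whereas routing inputs among the frozen models leaves $\Theta(2^{-m})$. The exponential upper bound also holds for arbitrary finite classes of models and rejectors, using cascades with $m$ stages. Given exact solvers, gap $\varepsilon$ is reached with $O(\log^2(1/\varepsilon))$ joint training runs and polynomially many rejector fits. With a fixed number $K\ge2$ of independently priced experts, the two gaps are $\Theta(m^{-2/K})$ and $\Theta(m^{-K/(K-1)})$.

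## 1 Introduction

In *learning to defer* (L2D), a *rejector* sends each input either to a base model or to a costly expert [10, 13]. The price of the expert is often unknown during training, or changes afterwards. Narasimhan et al. [14] proposed post-hoc estimators suited to this situation. They train a base model at fixed cost zero and freeze it. Every other cost is then handled by moving a threshold or refitting the rejector.

Their guarantees compare against the Bayes-optimal rule, and contain a term measuring how far the base model is from optimal. For a small base model this term need not vanish. The relevant benchmark is then *joint* training, which spends the model's capacity on the inputs that will not be deferred. A gap between staged and joint training is known at a single cost [2], where one can close it by freezing the jointly trained model. That remedy does not cover a range of costs, because the best model changes with the cost.

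We ask how far post-hoc deferral can be improved by freezing $m$ models. The answer depends on whether one *selects* a model for each cost or *routes* each input to one of the models. With unrestricted deferral rules, the worst-case gaps to joint training are as follows.

| | One expert | $K\ge2$ experts |
|---|---|---|
| Selection | $\Theta(m^{-2})$ | $\Theta_K(m^{-2/K})$ |
| Routing | $\Theta(2^{-m})$ | $\Theta(m^{-K/(K-1)})$ |

Only the constants in $\Theta_K$ depend on $K$. The best routing bound that we know how to extract from earlier work is $O_K(\min\{m^{-2/K},m^{-1}\})$; see §4.4. Our contributions are:

(i) we prove a tight limit on refitting a rejector over a selected frozen model, which for one expert already applies to threshold classifiers and a Bayes-optimal expert (§3, Theorem 1);

(ii) for one expert and arbitrary finite classes, we construct $m$-stage cascades with gap $2^{-m}$, show that this is optimal up to a constant, and reach the same rate with $m^2$ exact joint training runs and larger routers (§4.1–4.2, Theorems 4 and 5);

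(iii) we find the optimal routing rate for every number of experts, and show that a threshold rule with cost-independent scores attains our upper bounds up to any desired slack (§4.3, Theorems 6 and 7).

All proofs are in Appendix A.

## 2 Background and Notation

### 2.1 Learning to Defer with Fixed Costs

Let $\mathbb P$ be a distribution over inputs $x$, labels $y$, and the predictions $z_1,\dots,z_K$ of $K$ experts. Let $\mathcal H$ be a class of base models. Write the conditional errors as

$$\ell_h(x)=\mathbb P(y\ne h(x)\mid x),\qquad e_k(x)=\mathbb P(y\ne z_k\mid x).$$

Expert $k$ has a *fixed cost* $c_k\in[0,1]$. A *policy* $\pi$ assigns to each input a base model or a deferral action $\perp_k$. Its conditional risk $L_c(\pi,x)$ is $\ell_h(x)$ if $\pi(x)=h$, and $e_k(x)+c_k$ if $\pi(x)=\perp_k$. Its risk is

$$R_c(\pi)=\mathbb E\,L_c(\pi,x)=R_0(\pi)+\langle p(\pi),c\rangle,\qquad p_k(\pi)=\mathbb P(\pi(x)=\perp_k).\tag{1}$$

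Risks are thus nondecreasing in $c$ and $1$-Lipschitz in the maximum norm.

A rejector $r$ maps inputs to $\{0,\dots,K\}$. The pair $(h,r)$ is the policy that uses $h$ where $r(x)=0$, and expert $r(x)$ elsewhere. For a rejector class $\mathcal R$, joint training achieves

$$\mathrm{OPT}(c)=\min_{h\in\mathcal H,\ r\in\mathcal R}R_c(h,r).$$

We take $\mathcal H$ and $\mathcal R$ finite and nonempty, so that minima exist. None of our theorems depends on their sizes. By (1), infinite classes contain finite ones that approximate $\mathrm{OPT}$ uniformly to any accuracy.

### 2.2 Selection and Routing

For $S\subseteq\mathcal H$, put $\ell_S=\min_{h\in S}\ell_h$, with $\ell_\emptyset\equiv1$. Put $t_c=\min_k(e_k+c_k)$, and define

$$V_S(c)=\mathbb E\min\{\ell_S(x),t_c(x)\}.$$

For nonempty $S$, this is the least risk of any policy whose base models lie in $S$. Write $V_h=V_{\{h\}}$. Then $V^*=\min_hV_h$ is the joint optimum with unrestricted rejectors. We study

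$$\mathrm{Sel}_K(m)=\sup_{\mathbb P,\mathcal H}\ \min_{1\le|S|\le m}\ \max_{c\in[0,1]^K}\Big[\min_{h\in S}V_h(c)-V^*(c)\Big],$$

$$\mathrm{Route}_K(m)=\sup_{\mathbb P,\mathcal H}\ \min_{1\le|S|\le m}\ \max_{c\in[0,1]^K}\big[V_S(c)-V^*(c)\big].$$

The suprema range over all input spaces and finite label sets. The set $S$ may depend on $\mathbb P$, and the deferral rule is perfect. Lower bounds on these quantities therefore hold for any surrogate loss and any amount of data.

### 2.3 Joint and Post-hoc Training

Suppose $K=1$. Let $[r;\pi',\pi]$ be the policy that follows $\pi'$ where $r(x)=0$, and $\pi$ elsewhere. In particular, $(h,r)=[r;h,\perp]$. We use two exact solvers.

**Joint call.** Given a cost $c$ and a frozen *fallback* policy $\pi$, minimise $R_c([r;h,\pi])$ over $\mathcal H\times\mathcal R$. This is an ordinary L2D problem whose deferral cost is the loss of $\pi$.

**Post-hoc call.** Given $c$ and frozen policies $\pi',\pi$, minimise $R_c([r;\pi',\pi])$ over $\mathcal R$. This is the binary problem underlying the rejector training of [14, §4.2].

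## 3 Limitations of Selecting a Frozen Model

### 3.1 Selection Has a Polynomial Gap

A direct extension of [14] is to freeze several models, and to run the post-hoc step on whichever suits the current cost.

**Theorem 1.** *For $K,m\ge1$ and $n=\lfloor m^{1/K}\rfloor$,*

$$\frac1{16K(n+1)^2}\le\mathrm{Sel}_K(m)\le\frac K{n^2}.$$

*The lower bound uses two labels and deterministic experts. For $K=1$, the base models are thresholds on the line and the expert is Bayes-optimal.*

The upper bound is the classical argument for polyhedral approximation [3]. It freezes $m$ complete pairs $(h,r)$ and refits nothing. The lower bound shows that, for fixed $K$, even a perfect post-hoc rejector improves this worst case by only a constant factor.

### 3.2 Sweeping the Cost Does Not Find the Right Models

The usual way to obtain candidate models is to train against the expert at several costs. This is also limited, even if we route among the results.

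**Proposition 2.** *Let $K=1$ and $T\ge1$. Consider a deterministic procedure that knows $\mathbb P$ and accesses $\mathcal H$ only through $T$ adaptive joint calls with fallback $\perp$. There are a binary instance and valid answers to the calls such that the set $S$ of returned models satisfies*

$$\max_c\,[V_S(c)-\mathrm{OPT}(c)]\ge\frac1{16(T+1)^2}.$$

To get past these bounds, we will use several models at the same cost, and train each new model against the current system.

## 4 Post-hoc Routing among Frozen Models

### 4.1 Cascades Halve the Gap with Each Model

Let $K=1$. Define the *advantage* of $(h,r)$ over a policy $\pi$ on the inputs that $r$ keeps:

$$D_c(h,r;\pi)=\mathbb E\big[\mathbf 1(r(x)=0)\,(L_c(\pi,x)-\ell_h(x))\big].$$

**Lemma 3.** *The advantage is affine and nondecreasing in $c$. Moreover,*

$$R_c([r;h,\pi])=R_c(\pi)-D_c(h,r;\pi),\tag{2}$$

$$R_c([r;\pi,\perp])=R_c(h,r)+D_c(h,r;\pi).\tag{3}$$

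If some pair has a large advantage at $c$, then by (2) adding its model helps at every higher cost. If no pair does, then by (3) a post-hoc rejector already suffices at every lower cost. We will add the model found at the boundary between these cases.

For models $h_1,\dots,h_m$, define the sets of *$j$-stage cascades* by

$$\mathcal C_1=\{[r;h_1,\perp]:r\in\mathcal R\},$$

$$\mathcal C_{j+1}=\{[r;h_{j+1},\pi],\ [r;\pi,\perp]\ :\ r\in\mathcal R,\ \pi\in\mathcal C_j\}.$$

A cascade in $\mathcal C_m$ evaluates at most $m$ rejectors, followed by one base model or the expert.

**Theorem 4.** *Let $K=1$ and $m\ge1$.*

*(a) For every $\mathbb P,\mathcal H,\mathcal R$, there are $h_1,\dots,h_m\in\mathcal H$ such that*

$$\min_{\pi\in\mathcal C_m}R_c(\pi)\le\mathrm{OPT}(c)+2^{-m}\qquad\text{for all }c\in[0,1].$$

*(b) We have $2^{-m}/24\le\mathrm{Route}_1(m)\le2^{-m}$. The lower bound uses three labels and a Bayes-optimal expert.*

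In the worst case, gap $\varepsilon$ therefore takes $\log_2(1/\varepsilon)+O(1)$ models with routing, against $\Theta(\varepsilon^{-1/2})$ with selection. Part (a) needs no powerful router, since every stage uses the benchmark's own rejector class.

### 4.2 Finding the Models with Few Training Runs

The proof of Theorem 4 optimises over all cascades. We can replace this step by a binary search over the cost, at the expense of a larger router.

**Theorem 5.** *Let $K=1$ and $m\ge1$. For every $\mathbb P,\mathcal H,\mathcal R$, a deterministic procedure with at most $m^2$ joint calls and $O(m^24^m)$ post-hoc calls returns policies $\pi_c$ with*

$$R_c(\pi_c)\le\mathrm{OPT}(c)+3\cdot2^{-m}\qquad\text{for all }c\in[0,1].$$

*Together, these policies use at most $m$ base models and an acyclic graph of $O(m2^m)$ rejectors.*

Thus $T$ joint calls give gap $O(2^{-\sqrt T})$, in contrast to the $\Omega(T^{-2})$ of Proposition 2.

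### 4.3 Multiple Experts and Threshold Correction

With several experts, cost vectors are only partially ordered. The exponential rate then fails.

**Theorem 6.** *For all $K\ge2$ and $m\ge1$,*

$$\tfrac13\,(m+1)^{-K/(K-1)}\le\mathrm{Route}_K(m)\le96\,(22/m)^{K/(K-1)}.$$

*The lower bound uses three labels and randomised experts. It holds for deterministic experts with $K+3$ labels after division by $K$.*

Since $K/(K-1)\le2$, these bounds match up to an absolute constant. For $K=2$, routing and selection have the same rate. For every other $K$, routing has the better rate.

For the upper bound, we apply the one-dimensional argument along $n^{K-1}$ parallel lines in cost space. Rounding a cost onto a line could lose $1/n$. We reduce this loss by first freezing a *stable committee* [9] of $q$ models, which no other model beats on more than an $O(1/q)$ fraction of inputs. The loss then falls to $O(1/(qn))$.

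Our last result transfers this bound to restricted rejectors. It also removes all training after the cost is revealed. Let $\rho_K(m)$ be the upper bound on $\mathrm{Route}_K(m)$ in Theorem 4 or 6.

**Theorem 7.** *Fix $\mathbb P,\mathcal H,\mathcal R$ and $K,m\ge1$. Let $1/\eta$ be a positive integer, and put $N=(1+1/\eta)^K$. There are a set $S$ of at most $m$ models and cost-independent scores $\hat\ell_h$ $(h\in S)$ and $\hat e_k$ with the following property. For every $c\in[0,1]^K$, choosing the action with the smallest value among $\hat\ell_h(x)$ and $\hat e_k(x)+c_k$ has risk at most*

$$\mathrm{OPT}(c)+\rho_K(m)+3\eta.$$

*The scores are computed from at most $N$ rejectors in $\mathcal R$, using $O((N+K)^2/\eta^2)$ additions and comparisons.*

For $K=1$, this has the form of the threshold correction in [14, Eq. (11)]. One cost-independent composite classifier defers when its score exceeds $\hat e_1(x)+c$.

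### 4.4 Discussion and Extensions

**Relation to existing work.** Post-hoc and two-stage losses [14, 11, 16] learn a deferral rule for a given predictor. Charusaie et al. [2] bound the gap between staged and joint learning for one loss, and Montreuil et al. [12, App. J.4] express the gap left by a given frozen predictor. We optimise the frozen set and require a guarantee at every cost.

Two existing techniques give bounds for our problem. Polyhedral approximation of the concave function $\mathrm{OPT}$ gives $O_K(m^{-2/K})$ [3, 15]. Greedily adding the model that most reduces $\mathbb E\,\ell_S$ gives $O(1/m)$ for unrestricted routing. The analogous greedy method for decision lists is due to Tosh and Hsu [17] and Globus-Harris et al. [5], whose update is our operation (2). Their analysis obtains a fixed improvement per step. By using (3) and the order on costs, we remove half of the remaining gap per step. Our routing rate improves on both techniques for $K=1$ and for every fixed $K\ge3$. For $K=2$, Theorem 6 shows that no improvement is possible.

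Serving many losses with one predictor is the goal of omniprediction [7]. Gibbs and Tibshirani [4] handle binary proper losses by ensembling order $1/\varepsilon$ predictors. Bateni et al. [1] determine the number of linear scores needed for matching losses against linear comparators. These results do not separate base models from rejectors. The transfer argument in Theorem 7 is the loss outcome indistinguishability method [6], which builds on multiaccuracy boosting [18, 8]. What we add there is the number of base models.

**Finite samples.** There are at most $(2|\mathcal H||\mathcal R|)^m$ cascades with $m$ stages. Apply Theorem 4(a) to the empirical distribution of $n$ independent samples, and apply Hoeffding's inequality at $c=0$ and $c=1$. By (1), with probability $1-\delta$ the population guarantee holds at all costs, with the additional term

$$O\Big(\sqrt{\big(m\log(2|\mathcal H||\mathcal R|)+\log(1/\delta)\big)/n}\Big).$$

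## 5 Discussion and Future Work

Our bounds count base models. They are most relevant when rejectors are much cheaper to fit and store, and come from a class that does not depend on the base model. Theorems 5 and 7 use polynomially many rejectors in $1/\varepsilon$ for fixed $K$. Theorem 5 assumes exact solvers, and we have not tested it with surrogate losses. Two questions remain open here: whether $O(\log(1/\varepsilon))$ joint calls suffice for one expert, and whether short cascades attain the rate of Theorem 6.

## A Proofs

### A.1 Proof of Theorem 1

**Upper bound.** Let $\pi_c$ be an optimal pair at $c$, and put $p_c=p(\pi_c)$. Since $R_b(\pi_c)\ge R_b(\pi_b)$, (1) gives

$$R_c(\pi_b)-R_c(\pi_c)\le\langle p_b-p_c,\,c-b\rangle\le\tfrac14\|(c-p_c)-(b-p_b)\|_2^2.\tag{4}$$

The second step uses $\langle v,v'\rangle\le\|v+v'\|_2^2/4$.

The points $c-p_c$ lie in $[-1,1]^K$. Divide this cube into $n^K\le m$ cells of side $2/n$. For each occupied cell, choose one $b$ with $b-p_b$ in the cell, and freeze $\pi_b$. By (4), every cost has a frozen pair with gap at most $K/n^2$.

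**Lower bound for one expert.** For an integer $N\ge1$, put $u=1/(2N)$, $w=1/(8N)$, and $a_i=(2i-1)u$ for $i=1,\dots,N$. Each input has a sign $\sigma\in\{\pm1\}$ and a margin $\gamma\in[0,1]$, with $\mathbb P(y=\sigma\mid x)=(1+\gamma)/2$. The expert predicts $\sigma$. Hence

$$\min\{\ell_h(x),t_c(x)\}=e_1(x)+\mathbf 1(h(x)\ne\sigma)\,f_\gamma(c),\qquad f_\gamma(c)=\min\{\gamma,c\}.$$

Place $N$ consecutive blocks on the line. Block $i$ has six points, in this order:

| Point | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\sigma$ | $-$ | $-$ | $+$ | $-$ | $+$ | $+$ |
| $\gamma$ | $a_i-u$ | $a_i+u$ | $a_i$ | $a_i$ | $a_i+u$ | $a_i-u$ |
| Mass | $w$ | $w$ | $2w$ | $2w$ | $w$ | $w$ |

The models predict $+1$ to the left of a threshold and $-1$ to its right. Let $h_0\equiv-1$. Moving the threshold past a point adds its mass times $f_\gamma$ to $V_h$ if $\sigma=-1$, and subtracts this amount otherwise. Define

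$$B_i(c)=2f_{a_i}(c)-f_{a_i-u}(c)-f_{a_i+u}(c)=(u-|c-a_i|)_+.$$

The six cumulative changes within block $i$, divided by $w$, are

$$f_{a_i-u},\quad f_{a_i-u}+f_{a_i+u},\quad -B_i,\quad f_{a_i-u}+f_{a_i+u},\quad f_{a_i-u},\quad 0.$$

Thus the threshold $h_i$ in the middle of block $i$ satisfies

$$V_{h_i}=V_{h_0}-wB_i,\tag{5}$$

and all thresholds other than $h_1,\dots,h_N$ have $V_h\ge V_{h_0}$. Since $B_j(a_i)=u\,\mathbf 1(i=j)$, at cost $a_i$ the model $h_i$ beats every other model by at least $wu=1/(16N^2)$. Taking $N=m+1$ proves the bound for $K=1$.

**Lower bound for $K$ experts.** Take $N=n+1$ and $K$ disjoint copies of this instance, each of mass $1/K$. On copy $k$, expert $k$ predicts $\sigma$ and the others predict $-\sigma$. Those other experts are never better than a base model on that copy.

A base model now consists of one threshold per copy. Its value is the average of the $K$ one-expert values at costs $c_1,\dots,c_K$. At $c=(a_{i_1},\dots,a_{i_K})$, the model $(h_{i_1},\dots,h_{i_K})$ therefore beats every other model by at least $1/(16KN^2)$. There are $N^K>m$ such models, so $S$ omits one. ∎

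### A.2 Proof of Proposition 2

Use the one-expert distribution of A.1 with $N=T+1$, and let $\mathcal R$ contain all rejectors. Answer every call with $h_0$ and its optimal rejector.

The $N$ intervals $(a_i-u,a_i+u)$ are disjoint, so one of them contains no queried cost. For this $i$, set $\mathcal H=\{h_0,h_i\}$. By (5), all the answers are valid. Then $S=\{h_0\}$, whose gap at $a_i$ is $1/(16N^2)$. ∎

### A.3 Proof of Lemma 3

The coefficient of $c$ in $D_c(h,r;\pi)$ is $\mathbb P(r(x)=0,\ \pi(x)=\perp)\ge0$. In each of (2) and (3), the two policies being compared agree where $r(x)=1$. Where $r(x)=0$, one follows $h$ and the other follows $\pi$. Taking expectations gives both identities. ∎

### A.4 Proof of Theorem 4

**Part (a).** Let $(h_1,r_1)$ be optimal at cost $1/2$. The first inequality of (4) holds for any rejector class. It bounds the gap of this pair at cost $c$ by $|c-1/2|\le1/2$.

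Suppose that $h_1,\dots,h_j$ have been chosen, and that each $c$ has a cascade $\pi_c\in\mathcal C_j$ with $R_c(\pi_c)\le\mathrm{OPT}(c)+g$. Define

$$J(c)=\max_{h\in\mathcal H,\,r\in\mathcal R}\ \min_{\pi\in\mathcal C_j}D_c(h,r;\pi).$$

This function is continuous. Let $b$ be the least cost in $[0,1]$ with $J(b)\ge g/2$, and let $(h_{j+1},r^*)$ attain the maximum at $b$. If there is no such cost, put $b=\infty$ and choose $h_{j+1}$ arbitrarily.

*Costs $c<b$.* Let $(h,r)$ be optimal at $c$. Since $J(c)<g/2$, some $\pi\in\mathcal C_j$ has $D_c(h,r;\pi)<g/2$. By (3),

$$R_c([r;\pi,\perp])<\mathrm{OPT}(c)+g/2.$$

*Costs $c\ge b$.* By monotonicity, $D_c(h_{j+1},r^*;\pi_c)\ge D_b(h_{j+1},r^*;\pi_c)\ge g/2$. By (2),

$$R_c([r^*;h_{j+1},\pi_c])\le\mathrm{OPT}(c)+g/2.$$

Both policies belong to $\mathcal C_{j+1}$, and induction proves (a).

**Upper bound in (b).** Let $\mathcal R$ contain the rejectors of unrestricted optimal pairs on a cost grid of mesh $\eta$. Then $\mathrm{OPT}\le V^*+\eta$. Part (a) gives a set $S$ of at most $m$ models with $V_S\le V^*+2^{-m}+\eta$. Let $\eta\to0$.

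**Lower bound in (b).** Take inputs $x_0,\dots,x_m$ with masses

$$w_i=2^{i/2}/Z,\qquad Z=\sum_{i=0}^m2^{i/2}<(2+\sqrt2)\,2^{m/2}.$$

Put $s_0=0$ and $s_{i+1}=s_i+w_i/2$, so that $s_{m+1}=1/2$. At $x_i$, give the labels $0,1,2$ the probabilities

$$q_i,\quad q_i-s_i,\quad q_i-s_{i+1},\qquad\text{where }q_i=(1+s_i+s_{i+1})/3.$$

These sum to one, and are nonnegative because $s_{i+1}\le1/2$. The expert always predicts $0$. Let $\mathcal H=\{h_0,\dots,h_m\}$, where $h_i$ predicts $1$ at $x_i$ and $2$ elsewhere.

For nonempty $S$, and a function $U$ that does not depend on $S$,

$$V_S(c)=U(c)-\sum_{j:\,h_j\in S}w_j\big(\min\{s_{j+1},c\}-\min\{s_j,c\}\big).$$

If $|S|\le m$, then some $h_i$ is missing from $S$. At $c=s_{i+1}$, summand $j$ equals $2^j/(2Z^2)$ for $j\le i$, and zero for $j>i$. Therefore

$$V_S(c)-V_{h_i}(c)\ge\frac{2^i-\sum_{j<i}2^j}{2Z^2}=\frac1{2Z^2}>\frac{2^{-m}}{24}.\qquad∎$$

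### A.5 Proof of Theorem 5

Put $\eta=2^{-m}$ and $G=\{0,\eta,\dots,1\}$. We maintain policies with $R_c(\pi_c)\le\mathrm{OPT}(c)+g$ for all $c\in G$. As in A.4, one joint call at cost $1/2$ with fallback $\perp$ gives $g=1/2$. We now describe a round that replaces $g$ by $\tau=(g+\eta)/2$.

**Probing a cost $b\in G$.** Start with $\sigma=\pi_b$. While there are $c\in G$ and $r\in\mathcal R$ with

$$R_b([r;\pi_c,\sigma])<R_b(\sigma)-\eta,$$

replace $\sigma$ by $[r;\pi_c,\sigma]$. Each test takes at most $|G|$ post-hoc calls. Risks lie in $[0,2]$, so there are at most $2/\eta$ replacements.

Let $\sigma_b$ be the final policy. For all $h$, $r$ and $c\in G$, the stopping condition gives

$$D_b(h,r;\sigma_b)-D_b(h,r;\pi_c)=R_b(\sigma_b)-R_b([r;\pi_c,\sigma_b])\le\eta.\tag{6}$$

Now make one joint call at $b$ with fallback $\sigma_b$. By (2), its answer $(h_b,r_b)$ maximises $D_b(h,r;\sigma_b)$. Call $b$ *low* if this maximum is at most $\tau$, and *high* otherwise.

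**Search.** Declare $-\eta$ low and $1+\eta$ high. Bisect on the grid, keeping a low left endpoint and a high right endpoint. This finds adjacent points $b^-$ (low) and $b^+$ (high) in at most $\lceil\log_2(2^m+2)\rceil\le m+1$ probes. It does not require the low points to form an interval.

**Update for $c\in G$ with $c\le b^-$.** Use a post-hoc call to find the best policy $[r;\sigma_{b^-},\perp]$ at cost $c$, and make it the new $\pi_c$. If $(h,r)$ is optimal at $c$, then

$$D_c(h,r;\sigma_{b^-})\le D_{b^-}(h,r;\sigma_{b^-})\le\tau.$$

By (3), the new policy has gap at most $\tau$.

**Update for $c\in G$ with $c\ge b^+$.** Replace $\pi_c$ by $[r_{b^+};h_{b^+},\pi_c]$. Monotonicity and (6) give

$$D_c(h_{b^+},r_{b^+};\pi_c)\ge D_{b^+}(h_{b^+},r_{b^+};\pi_c)>\tau-\eta.$$

By (2), the new gap is at most $g-\tau+\eta=\tau$.

**Totals.** Each round halves $g-\eta$, so $g\le2\eta$ after $m-1$ rounds. For a cost outside $G$, use the policy of the nearest grid point. By (1), this adds at most $\eta$ to the gap.

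There are at most $1+(m-1)(m+1)=m^2$ joint calls, and $O(m^2\eta^{-2})$ post-hoc calls. A round retains at most one new base model, namely $h_{b^+}$. It adds at most $2/\eta$ rejector nodes for $\sigma_{b^-}$, and one node per grid point. ∎

### A.6 Proof of Theorem 6

We use the unit-weight case of [9, Theorem 1]. Suppose finitely many voters have weak orders over the subsets of a finite candidate set, and each voter weakly prefers any set to its subsets. Then for every integer $q\ge1$ there is a set $Q$ of at most $q$ candidates such that, for each candidate $h$, fewer than a $32/q$ fraction of the voters strictly prefer $\{h\}$ to $Q$.

**Lemma 8.** *For every integer $q\ge1$, there is $Q\subseteq\mathcal H$ with $|Q|\le q$ and $\mathbb P(\ell_h(x)<\ell_Q(x))\le32/q$ for all $h\in\mathcal H$.*

*Proof.* Regard $x$ as a voter who prefers sets $S$ with smaller $\ell_S(x)$. Only finitely many weak orders occur. If their probabilities are rational, the cited theorem applies directly. Otherwise, approximate the probabilities by rationals, and pass to a subsequence on which $Q$ is constant. ∎

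**Upper bound.** Put $\alpha=(K-1)/K$. Suppose that $V_S\le V^*+g$ everywhere, where $0<g\le1$. We show that adding at most $4(96/g)^\alpha$ models reduces this bound to $2g/3$.

Set $A=96/g$, $n=\lfloor A^{1/K}\rfloor$ and $q=\lceil A/n\rceil$. Let $S'=S\cup Q$, with $Q$ from Lemma 8. Define

$$\Gamma(h,c)=V_{S'}(c)-V_{S'\cup\{h\}}(c)=\mathbb E\big(\min\{\ell_{S'},t_c\}-\ell_h\big)_+.$$

This is continuous, and nondecreasing in each coordinate of $c$. Since $V_{S'\cup\{h\}}\le V_h$,

$$V_{S'}(c)-V^*(c)\le\max_h\Gamma(h,c).\tag{7}$$

Suppose $0\le c_k-c'_k\le1/n$ for every $k$. Then $0\le t_c-t_{c'}\le1/n$. The integrand defining $\Gamma$ vanishes unless $\ell_h<\ell_{S'}$, so

$$\Gamma(h,c)-\Gamma(h,c')\le\frac{\mathbb P(\ell_h<\ell_{S'})}n\le\frac{32}{qn}\le\frac g3.\tag{8}$$

For each $a\in\{0,1/n,\dots,(n-1)/n\}^{K-1}$, let $b_a$ be the least $b\in[0,1]$ with $\max_h\Gamma(h,(a,b))\ge g/3$. Let $h_a$ be a maximiser there. If there is no such $b$, put $b_a=\infty$ and choose no model. Let $S''$ consist of $S'$ and all the $h_a$.

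Fix $c$, and round its first $K-1$ coordinates down to such an $a$.

- If $c_K\ge b_a$, then $\Gamma(h_a,c)\ge g/3$. Hence $V_{S''}(c)\le V_{S'}(c)-g/3\le V^*(c)+2g/3$.
- If $c_K<b_a$, then $\max_h\Gamma(h,(a,c_K))<g/3$. By (7) and (8), $V_{S''}(c)\le V_{S'}(c)\le V^*(c)+2g/3$.

As $n\ge A^{1/K}/2$, the number of added models is at most $q+n^{K-1}\le3A^\alpha+1\le4A^\alpha$.

Let $\varepsilon=96(22/m)^{1/\alpha}$. We may assume $\varepsilon<1$, since every gap is at most one. Start from $S=\emptyset$ and $g=1$, and repeat the step while $g>\varepsilon$. Because $\alpha\ge1/2$, the total number of models is at most

$$\frac{4(96/\varepsilon)^\alpha}{1-(2/3)^\alpha}\le22\,(96/\varepsilon)^\alpha=m.$$

**Lower bound.** Let $n=\lceil(K(m+1))^{1/(K-1)}\rceil\ge2$. The vectors in $\{0,\dots,n-1\}^K$ have at most $Kn$ different coordinate sums. So at least $n^{K-1}/K\ge m+1$ of them share a sum. Let $x$ be uniform on $m+1$ such vectors.

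At every input, give the labels $0,1,2$ the probabilities $1-1/n$, $1/n$ and $0$. Independently of the label, expert $k$ predicts $0$ with probability $x_k/(n-1)$, and $2$ otherwise. Thus $e_k(x)=1-x_k/n$. For each input $a$, the class $\mathcal H$ has one model $h_a$, which predicts $1$ at $a$ and $2$ elsewhere.

A set $S$ of at most $m$ models omits some $h_a$. At the cost $c=a/n$,

$$t_c(x)=1-\max_k(x_k-a_k)/n.$$

If $x\ne a$, equality of the coordinate sums forces $x_k\ge a_k+1$ for some $k$. Then $t_c(x)\le1-1/n$, and no base model helps at $x$. At $x=a$, we have $t_c(a)=\ell_S(a)=1$ and $\ell_{h_a}(a)=1-1/n$. Therefore

$$V_S(c)-V_{h_a}(c)=\frac1{n(m+1)}.$$

Since $K^{1/(K-1)}\le2$, we have $n\le3(m+1)^{1/(K-1)}$, which gives the stated bound.

For deterministic experts, let expert $k$ always predict its own new label, whose conditional probability is $x_k/(Kn)$. Give label $1$ probability $1/(Kn)$, label $2$ probability zero, and label $0$ the remainder. The same argument at $c=a/(Kn)$ gives gap $1/(Kn(m+1))$. ∎

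### A.7 Proof of Theorem 7

Let $\Pi$ contain one optimal pair for each cost in $\{0,\eta,\dots,1\}^K$. Then $|\Pi|\le N$. Rounding to the nearest grid point gives

$$\min_{\pi\in\Pi}R_c(\pi)\le\mathrm{OPT}(c)+\eta\qquad\text{for all }c.\tag{9}$$

Let $\mathcal H'$ be the set of base models in $\Pi$. Let $\lambda(x)$ be the vector of conditional errors of the at most $N+K$ actions in $\mathcal H'\cup\{\perp_1,\dots,\perp_K\}$. We maintain an estimate $\hat\lambda(x)$ with coordinates in $[0,1]$, initially zero. Let $\hat R_c$ denote risk computed with $\hat\lambda$ in place of $\lambda$.

The upper-bound proofs in A.4 and A.6 use only that $\ell_h$ and $e_k$ are functions with values in $[0,1]$. Applied to $\hat\lambda$, they give $S\subseteq\mathcal H'$ with $|S|\le m$ such that

$$\hat R_c(\pi_c)\le\min_{\pi\in\Pi}\hat R_c(\pi)+\rho_K(m)\qquad\text{for all }c.\tag{10}$$

Here $\pi_c$ is the smallest-value rule of the theorem, with scores $\hat\lambda$ and ties broken in a fixed order.

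Suppose some $\pi\in\Pi\cup\{\pi_c:c\in[0,1]^K\}$ and $s\in\{\pm1\}$ satisfy

$$s\,\mathbb E\big[\lambda_{\pi(x)}(x)-\hat\lambda_{\pi(x)}(x)\big]>\eta.$$

At each $x$, add $s\eta$ to coordinate $\pi(x)$ of $\hat\lambda(x)$, and clip to $[0,1]$. Then recompute $S$ and the rules $\pi_c$, and repeat.

Before clipping, an update decreases $\mathbb E\|\lambda-\hat\lambda\|_2^2$ by more than $2\eta^2-\eta^2=\eta^2$. Clipping cannot increase this quantity. Its initial value is at most $N+K$, so there are at most $(N+K)/\eta^2$ updates.

At termination, $|R_c(\pi)-\hat R_c(\pi)|\le\eta$ for every tested policy and every cost, because the fixed costs cancel. Combining this with (10) and (9),

$$R_c(\pi_c)\le\min_{\pi\in\Pi}R_c(\pi)+\rho_K(m)+2\eta\le\mathrm{OPT}(c)+\rho_K(m)+3\eta.$$

To evaluate the scores at $x$, compute the rejectors in $\Pi$ and replay the updates. Each update finds its action from a rejector output or from the current scores, in $O(N+K)$ operations. No base model is evaluated in doing so. ∎
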